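# A DETERMINISTIC POLYNOMIAL-TIME TEST WITH MARGIN $n/\log n$ FOR THE UNIQUE SOLVABILITY OF ABSOLUTE VALUE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sufficient conditions for the absolute value equation (AVE) $Ax-B|x|=b$ to have a unique solution for every $b\in\mathbb R^n$. For rational $A,B$ with $A$ nonsingular and an integer $1\le k\le n$, we give such a condition that can be checked deterministically in time $2^{O(k)}$ times a polynomial in the input size. It holds whenever $\|A^{-1}\|\|B\|<1$, and also whenever the equation with $B$ replaced by $(n/k)B$ is uniquely solvable. Thus the margin $n/\log n$ is reached in deterministic polynomial time. Under the Gap Exponential Time Hypothesis, this order is best possible. The constants in the running time are very large, and the result is theoretical.

**MSC 2020.** 90C33, 15A15, 68Q25.

**Keywords.** Absolute value equations, Unique solvability, Sign-real spectral radius, Derandomization.

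## 1. INTRODUCTION

Given $A,B\in\mathbb R^{n\times n}$, we call the absolute value equation (AVE)

$$Ax-B|x|=b \tag{1}$$

*uniquely solvable* if it has exactly one solution for every $b\in\mathbb R^n$. This forces $A$ to be nonsingular, which we assume throughout. We put $C=A^{-1}B$.

Mangasarian and Meyer [12] proved unique solvability for $B=I$ and $\|A^{-1}\|<1$. Achache [1, Theorem 8] extended this to $\|A^{-1}\|\|B\|<1$. Other sufficient conditions are $\|C\|<1$ [19] and $\rho(|C|)<1$ [14]; see the survey [9]. The exact criterion is $\rho_s(C)<1$, where $\rho_s$ is Rump's sign-real spectral radius [15]. It can be checked with $2^n$ determinants, and deciding it is co-NP-hard [3], [9]. Related hardness results are in [4] and [11].

The question is therefore how close a tractable condition can come to the exact one. We say that a test has *margin* $\mu$ if it accepts only uniquely solvable equations, and accepts whenever $\rho_s(C)<1/\mu$. The last inequality means that $Ax-\mu B|x|=b$ is still uniquely solvable. The two norm conditions above have no finite margin, as strictly triangular matrices $C$ show. The condition $\rho(|C|)<1$ has margin $(3+2\sqrt2)n$ by Rump's work [15], [16], and Zhang [20] recently lowered this to $n$. We know of no published polynomial-time test with margin $o(n)$.

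Our main result, Theorem 10, gives for rational data and each integer $1\le k\le n$ a deterministic test with margin $n/k$. Its running time is $2^{O(k)}$ times a polynomial. For $k$ of order $\log n$ it runs in polynomial time and accepts some equations in which every induced norm of $C$ is at least of order $\log n$. A preliminary step covers the case $\|C\|<1$, so the theorem contains [1, Theorem 8]. Since the test is deterministic, each acceptance is a proof of unique solvability.

The proof starts from a point $y$ at which a determinant $\det(I-W\operatorname{diag}(y))$ is negative, and makes this point sparse. At each step, either a sample described by few bits nearly preserves the determinant, or a few coordinates can be changed so as to make it much more negative. An upper bound for the determinant limits the total cost of naming these coordinates.

Several ideas come from elsewhere. Lemma 4 uses Gurvits' induction for stable polynomials [8] and is an inequality of the type found in [2], [17]. Reducing a sample space in stages by limited independence is familiar from pseudorandom generators, cf. [6]. Charging guessed bits to the growth of a bounded quantity is in the spirit of Hoza and Zuckerman [10].

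Section 2 contains the determinant estimates, of which Lemma 7 is the main one. Section 3 describes the test and proves the main result. Section 4 gives an example and the conditional lower bound, and Section 5 concludes.

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_1$ for the $\ell_1$ norm of a vector, and $\rho$ for the spectral radius. Absolute values and inequalities are componentwise. The principal submatrix of $W$ on an index set $J$ is $W_J$, and $\partial_K=\prod_{i\in K}\partial/\partial y_i$. A polynomial is *multi-affine* if it has degree at most one in each variable. A *scaling* of $S$ is a matrix $DSD^{-1}$ with $D$ positive diagonal.

## 2. THE UNIQUE SOLVABILITY OF THE AVE

**DEFINITION 1** ([15]). *The sign-real spectral radius of $C$ is*

$$\rho_s(C)=\max\{t\ge0:\ |Cx|\ge t|x|\ \text{ for some real } x\ne0\}.$$

Clearly $\rho_s(tC)=|t|\rho_s(C)$ and $\rho_s(C_J)\le\rho_s(C)$.

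**THEOREM 2** ([19]; see [9, Theorem 7]). *The AVE (1) is uniquely solvable if and only if $A-B\operatorname{diag}(z)$ is nonsingular for all $z\in[-1,1]^n$.*

The polynomial $\det(I-C\operatorname{diag}(z))$ is multi-affine and equals $1$ at $z=0$. It vanishes exactly when $x=\operatorname{diag}(z)Cx$ for some $x\neq0$. Hence unique solvability is equivalent to $\rho_s(C)<1$. It is also equivalent to the positivity of this polynomial on $[-1,1]^n$, and to its positivity on $\{-1,1\}^n$.

In the sequel $W$ is a real matrix of order $n$, and

$$p(y)=\det(I-W\operatorname{diag}(y)).$$

**LEMMA 3.** *Let $y\in\mathbb R^n$, $K\neq\emptyset$ and $a>0$. There is a vector $v$, with entries $\pm a$ on $K$ and $0$ elsewhere, such that*

$$p(y+v)\le p(y)-a^{|K|}|\partial_Kp(y)|.$$

*In particular, if $\rho_s(W)<1$, then $|\det W_K|\le1$ for all $K$.*

*Proof.* Choose the signs of $v$ uniformly, and let $m$ be the least value of $p(y+v)$. The nonnegative variable $p(y+v)-m$ has mean $p(y)-m$. Its product with $\prod_{i\in K}\operatorname{sign}v_i$ has mean $a^{|K|}\partial_Kp(y)$. This proves the inequality. For the last claim take $y=0$ and $a=1$. $\square$

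### 2.1. A computable upper bound for the determinant

For a real square matrix $S$, put

$$\Lambda(S)=\tfrac12\ln\det(I+SS^T),\qquad V=(I+SS^T)^{-1/2}S,\qquad \Theta(S)=9\Lambda(S)+\sum_i|V_{ii}|.$$

The singular value decomposition gives $\|S\|\le e^{\Lambda}$, $\|V\|\le1$ and $\|V\|_F^2\le2\Lambda$. Hence the weights

$$\omega_i=|V_{ii}|+\sum_j(V_{ij}^2+V_{ji}^2)\quad\text{satisfy}\quad\sum_i\omega_i\le\Theta(S). \tag{2}$$

**LEMMA 4.** *Let $r>0$ be a vector, and suppose that $|\det S_J|\le\prod_{i\in J}r_i$ for all $J$. Then some scaling of $S$ has $\Lambda\le\|r\|_1$.*

*Proof.* A polynomial is *stable* if it has no zero with all variables in the open upper half-plane. Differentiating a stable polynomial, or giving a variable a real value, yields a stable polynomial or zero [18, Lemma 2.4].

Let $S$ have order $m$, and put

$$\varphi_0(a,b)=\det\big(\operatorname{diag}(a)+S\operatorname{diag}(b)S^T\big).$$

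This polynomial is stable, since on the upper half-planes the matrix has positive definite imaginary part. By the Cauchy–Binet formula it is multi-affine with nonnegative coefficients. Define

$$\varphi_i=(\partial_{a_i}+r_i^{-1}\partial_{b_i})\varphi_{i-1}\big|_{a_i=b_i=0},\qquad i=1,\dots,m.$$

Each $\varphi_i$ has nonnegative coefficients and contains the monomial $\prod_{j>i}a_j$. It is stable, because it arises by substituting $(a_i+t,b_i+t/r_i)$ for $(a_i,b_i)$, differentiating in $t$, and setting $t=a_i=b_i=0$.

Fix $a_j=b_j=d_j>0$ for $j>i$, and write $\varphi_{i-1}=\alpha+\beta a_i+\gamma b_i+\eta a_ib_i$. Stability implies $\alpha\eta\le\beta\gamma$. Indeed, otherwise the zero $b_i=-(\alpha+\beta a_i)/(\gamma+\eta a_i)$ would lie in the upper half-plane whenever $a_i$ does. Therefore

$$\inf_{a_i=b_i=d_i>0}\frac{\varphi_{i-1}}{d_i}=\beta+\gamma+2\sqrt{\alpha\eta}\le(\sqrt\beta+\sqrt\gamma)^2\le(1+r_i)\Big(\beta+\frac\gamma{r_i}\Big)=(1+r_i)\varphi_i.$$

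Moreover,

$$\varphi_m=\sum_J\frac{(\det S_J)^2}{\prod_{i\in J}r_i}\le\prod_i(1+r_i).$$

By induction,

$$\inf_{d>0}\frac{\varphi_0(d,d)}{\prod_i d_i}\le\prod_i(1+r_i)^2<e^{2\|r\|_1}.$$

The quotient on the left equals $e^{2\Lambda(DSD^{-1})}$ for $D=\operatorname{diag}(d)^{-1/2}$. $\square$

For every complex square matrix $G$, applying $s\le e^{s-1}$ to the eigenvalues of $(I-G)(I-G)^*$ gives

$$|\det(I-G)|\le\exp\big(-\operatorname{Re}\operatorname{tr}G+\tfrac12\|G\|_F^2\big). \tag{3}$$

**LEMMA 5.** *There is a real matrix $M_0$ with $\|M_0\|\le1$ and $\operatorname{tr}(VM_0)\ge0$ such that, for all complex $X=\operatorname{diag}(x)$,*

$$\det(I-SX)=e^{\Lambda}\det\big(I-V(M_0+X)\big). \tag{4}$$

*If all $|x_i|\le1$, then*

$$|\det(I-SX)|\le\exp\Big(5\Lambda-\operatorname{Re}\sum_iV_{ii}x_i\Big)\le e^{\Theta(S)}. \tag{5}$$

*Proof.* Let $U=(I+SS^T)^{-1/2}$ and $M_0=V^T(I+U)^{-1}$. From $VV^T=I-U^2$ we get $VM_0=I-U$, which is positive semidefinite. The identity $I-SX=U^{-1}(U-VX)$ now gives (4). If all $|x_i|\le 1$, then $\|V(M_0+X)\|_F^2\le8\Lambda$, so (5) follows from (3). $\square$

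Let $r\ge0$ be a nonzero vector with support $J$. An *$r$-scaling* of $W$ is a scaling $S$ of $W_J\operatorname{diag}(r_J)$. For $y$ supported on $J$ we have $p(y)=\det(I-S\operatorname{diag}(y_i/r_i))$. Hence

$$|p(y)|\le e^{\Theta(S)}\qquad\text{whenever }|y|\le r. \tag{6}$$

**LEMMA 6.** *For rational $W$ and $r$, there is a deterministic procedure that either fails or returns an $r$-scaling $S$ with $\Theta(S)\le20(\|r\|_1+1)$. Its running time is polynomial in the input size and $\|r\|_1$. It does not fail if $\rho_s(W)<1$.*

*Proof.* Put $\beta=\|r\|_1+1$, $T=W_J\operatorname{diag}(r_J)$ and $T(u)_{ij}=T_{ij}e^{u_i-u_j}$. By the Cauchy–Binet formula, $e^{2\Lambda(T(u))}$ is the sum of the squares of all minors of $T(u)$. Hence $u\mapsto\Lambda(T(u))$ is convex, with partial derivatives in $[-1,1]$.

Choose a polynomially bounded positive integer $\Gamma$ such that all nonzero entries of $T$ satisfy

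$$e^{\beta-\Gamma}<|T_{ij}|\le e^{\Gamma}/n^2.$$

The procedure minimizes $\Lambda(T(u))$ over $[0,n\Gamma]^J$ to within $1/2$ by the ellipsoid method [7]. For the resulting $S=T(u)$ it computes $\Theta(S)$ to within $1/2$. It returns $S$ if the computed value is at most $19.5\beta$, and fails otherwise. The matrix $S$ is represented by the rational vector $u$, and polynomially many bits of precision suffice throughout.

Suppose that $\rho_s(W)<1$. Lemmas 3 and 4 give $u\in\mathbb R^J$ with $\Lambda(T(u))\le\beta-1$, so all entries of $T(u)$ are bounded by $e^\beta$. Sort the $u_i$, and shorten to $\Gamma$ every gap between consecutive values that exceeds $\Gamma$. An entry $(i,j)$ can change only if such a gap separates $u_i$ from $u_j$. If $u_i>u_j$, the choice of $\Gamma$ then forces $T_{ij}=0$. If $u_i<u_j$, the entry changes by at most $1/n^2$.

Thus each singular value changes by at most $1/n$, and $\Lambda$ changes by at most $1/2$. After a translation, the new $u$ lies in the box. The computed $S$ therefore has $\Lambda(S)\le\beta$.

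Let $\tau=\sum_i|V_{ii}|$ and $\psi(t)=\det(I+tS\operatorname{diag}(\operatorname{sign}V_{ii}))$. Expansion in principal minors gives $\ln|\psi(e^{\mathrm i\theta})|\le\beta$, while (5) gives $\ln|\psi(e^{\mathrm i\theta})|\le5\beta+\tau\cos\theta$. By Jensen's formula, the mean of $\ln|\psi|$ on the unit circle is nonnegative. Using the first bound where $\cos\theta\ge0$ and the second elsewhere, we get $0\le3\beta-\tau/\pi$. Hence $\Theta(S)\le(9+3\pi)\beta<19\beta$, and the procedure succeeds. $\square$

### 2.2. Thinning a block of coordinates

Let $q$ and $g$ be powers of two, and let $E$ be a set of at most $qg$ indices. Identify $E$ with a subset of the field $\mathbb F$ with $qg$ elements, and fix a subset $\mathbb F'\subset\mathbb F$ with $q$ elements. For each polynomial $h$ over $\mathbb F$ of degree at most $5$, put

$$E_h=\{i\in E:h(i)\in\mathbb F'\}.$$

There are $(qg)^6$ such polynomials. For uniformly chosen $h$, the events $i\in E_h$ have probability $1/g$ and are $6$-wise independent. We call $h$ *admissible* if $|E_h|\le|E|/g+q/g^2$.

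**LEMMA 7.** *Let $g\ge2^{200}$ and $q\ge g^{200}$ be powers of two, let $k\ge1$, and put $\lambda=1+k/g$. Let $S$ be an $r$-scaling of $W$ with $\Theta(S)\le150k$. Let $y$ be real, with $|y|\le r$ and $|p(y)|\ge e^{-9k}$. Let $E$ be a set of at most $qg$ indices such that*

$$r_i=\lambda/q,\qquad|y_i|\le1/q,\qquad\omega_i\le\lambda g^4/q\qquad(i\in E), \tag{7}$$

*and*

$$|\partial_Kp(y)|\le(2g)^{|K|}|p(y)|\qquad\text{for all }K\subset E\text{ with }|K|\ln g\le320k. \tag{8}$$

*Let $y^h$ be obtained from $y$ by multiplying the entries on $E_h$ by $g$ and setting those on $E\setminus E_h$ to zero. Then $p(y^h)/p(y)\ge1/2$ for some admissible $h$.*

*Proof.* Choose $h$ uniformly, and put $\xi=y^h-y$ and $\Xi=\operatorname{diag}(\xi_E)$. The $\xi_i$ are $6$-wise independent with mean zero. Also $|\xi_i|\le g/q$ and $\|\xi\|_1\le g^2$. With $N=\big((I-W\operatorname{diag}(y))^{-1}W\big)_E$, we have

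$$f(t):=\frac{p(y+t\xi)}{p(y)}=\det(I-tN\Xi)=1+\sum_{j\ge1}f_jt^j.$$

Condition (8) says that $|\det N_K|\le(2g)^{|K|}$ whenever $|K|\le L:=320k/\ln g$. It suffices to find an admissible $h$ with $|f_j|\le g^{-j/2}$ for all $j\ge1$, since then $f(1)\ge1/2$.

*Step 1: the choice of $h$.* Consider a sum of at most $qg$ variables that are $6$-wise independent, have mean zero, and are bounded by $g/q$. A set of six elements has $41$ partitions without singletons, each with at most three parts. So the sixth moment of the sum is at most $41(qg)^3(g/q)^6$, and its modulus exceeds $g^{-30}$ with probability at most $41g^{189}/q^3$.

Apply this to $\sum_{i\in E}(g\mathbf 1_{i\in E_h}-1)/q$ and, after normalization, to the sums in (9) below. There are at most $2q^2g^2$ sums. Thus, except with probability $82g^{191}/q<1/2$, the polynomial $h$ is admissible and, for all $a,c\in E$,

$$\Big|\sum_iN_{ii}\xi_i\Big|\le g^{-30}\max_i|N_{ii}|,\qquad\Big|\sum_iN_{ai}N_{ic}\xi_i\Big|\le g^{-30}\max_i|N_{ai}N_{ic}|. \tag{9}$$

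Next, on the support of $r$, put $X=\operatorname{diag}(\xi_i/r_i)$ and $M=M_0+\operatorname{diag}(y_i/r_i)$. Then $\|M\|\le2$ and $|X_{ii}|\le g/\lambda$. By (7),

$$\|VX\|_F^2\le g^7,\qquad\sigma:=\sum_{i\in E}(g\omega_i/\lambda)^2\le g^{11}/q.$$

Consider the four quantities

$$\|VXV\|_F,\qquad|\operatorname{tr}(VX)|,\qquad|\operatorname{tr}(VXVM)|,\qquad|\operatorname{tr}(VXVX)|. \tag{10}$$

The first three are norms of linear expressions in the $X_{ii}$, in which the coefficient of $X_{ii}$ has norm at most $\omega_i$. Their second moments are therefore at most $\sigma$.

In the fourth, $\sum_{i,j}V_{ij}V_{ji}X_{ii}X_{jj}$, the diagonal part is at most $\sigma$. By $4$-wise independence, the remaining part has second moment at most

$$2(g/\lambda)^4\sum_{i,j\in E}V_{ij}^2V_{ji}^2\le g^2\sigma.$$

Hence all four second moments are at most $g^{14}/q$. By Markov's inequality, all quantities in (10) are at most $g^{-12}$, except with probability $4g^{38}/q<1/2$. We fix an admissible $h$ for which both these bounds and (9) hold.

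*Step 2: the coefficients with $j>L$.* For complex $t$ with $|t|\le g$, put $G_0=VM$ and $G_1=tVX$. Then

$$\|G_1\|_F\le g^{9/2},\qquad\|G_1^2\|_F\le g^{-9},\qquad\|G_1G_0\|_F\le2g^{-11}.$$

The traces of $G_1$, $G_1^2$ and $G_1G_0$ have modulus at most $g^{-10}$. For $j\ge3$ we have $|\operatorname{tr}G_1^j|\le g^{9/2-9\lfloor j/2\rfloor}$. The logarithmic series thus gives $|\det(I-G_1)|\le e^{1/2}$. Also, $(I-G_1)^{-1}=(I+G_1)(I-G_1^2)^{-1}$ has norm at most $g^5$.

Put $\Delta=(I-G_1)^{-1}G_1G_0$. Then $\|\Delta\|_F\le2g^{-6}$, and $\Delta=G_1G_0+G_1\Delta$ gives $|\operatorname{tr}\Delta|\le1/g$. Since

$$I-G_0-G_1=(I-G_1)(I-G_0-\Delta),$$

formulas (3) and (4) yield

$$|p(y+t\xi)|\le\exp\big(\Lambda+\tfrac12-\operatorname{tr}G_0+|\operatorname{tr}\Delta|+\|G_0\|_F^2+\|\Delta\|_F^2\big)\le e^{\Theta(S)+1}.$$

Here we used $-\operatorname{tr}G_0\le\sum_i|V_{ii}|$ and $\|G_0\|_F^2\le8\Lambda$. Hence $|f(t)|\le e^{160k}$ for $|t|\le g$. Cauchy's estimate gives $|f_j|\le e^{160k}g^{-j}\le g^{-j/2}$ for $j>L$.

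*Step 3: the coefficients with $g^4<j\le L$.* Expansion in principal minors gives

$$|f_j|\le(2g)^j\|\xi\|_1^j/j!\le(2eg^3/j)^j\le g^{-j/2}.$$

*Step 4: the coefficients with $j\le\min(g^4,L)$.* Let $i_1,\dots,i_j\in E$, with repetitions allowed, and let $K$ be the set of these indices. Lemma 4 applies to $N_K/(2gj)$, with all entries of its vector $r$ equal to $1/j$. It gives a scaling of $N_K$ of norm at most $2egj\le g^6$. Products along closed walks are invariant under scaling, so

$$|N_{i_1i_2}N_{i_2i_3}\cdots N_{i_ji_1}|\le g^{6j}. \tag{11}$$

Let $j\ge2$. In the expansion of $\operatorname{tr}((N\Xi)^j)$, sum first over $i_2,i_4,\dots,i_{2\lfloor j/2\rfloor}$. No two of these positions are adjacent on the cycle, so the sums factor, and (9) applies to each factor. The indices attaining the maxima in (9) complete a closed walk, to which (11) applies. As $\lfloor j/2\rfloor\ge j/3$, we obtain

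$$|\operatorname{tr}((N\Xi)^j)|\le g^{-30\lfloor j/2\rfloor}\|\xi\|_1^{\lceil j/2\rceil}g^{6j}\le g^{-j}.$$

The first inequality in (9) gives the bound $g^{-j}$ for $j=1$ as well. As formal power series,

$$f(t)=\exp\Big(-\sum_{l\ge1}\frac{t^l}{l}\operatorname{tr}((N\Xi)^l)\Big),$$

and $f_j$ involves only the first $j$ traces. Comparison with $\exp\big(\sum_l(t/g)^l/l\big)=(1-t/g)^{-1}$ gives $|f_j|\le g^{-j}$. $\square$

## 3. A DETERMINISTIC TEST FOR THE AVE

Let $\log_2n\le k\le n$ with $k\ge1$. Let $q_0$ be the largest power of two not exceeding $n/k$, and put $W=q_0C$. As long as $q_j\ge2^{40000}$, let $g_j$ be the largest power of two with $g_j^{200}\le q_j$, and put $q_{j+1}=q_j/g_j$. We call these pairs $(q_j,g_j)$ the *levels*. They satisfy

$$g_j\ge2^{200},\qquad q_j<(2g_j)^{200}\le g_j^{201},\qquad g_{j+1}\le g_j/2,\qquad\prod_jg_j\le n. \tag{12}$$

The test explores a forest. A *node* consists of a vector $r\in[0,1]^n$ and a *price* $\kappa\ge0$. An index $i$ is *frozen* if $r_i=1$ and *active* if $0<r_i<1$. There are $n$ roots. Each has price $0$, one entry equal to $1$, and all other entries equal to $1/q_0$.

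The level of a node is the first level $(q,g)$ for which some $r_i$ equals $1/q$. If there is no such level, the node is a *leaf*.

### 3.1. Algorithm

**Input:** rational matrices $A,B$ and an integer $k$ as above.

If $I-C^TC$ is positive definite, **accept**. Otherwise process all nodes $(r,\kappa)$, starting from the roots.

**At a leaf**, let $J$ be the support of $r$. Decide whether $\rho_s(W_J)<1$ by computing $2^{|J|}$ determinants. If not, **reject**.

**At a node of level $(q,g)$**, let $Q$ consist of the first $qg$ indices with $r_i=1/q$, or of all of them if there are fewer. Put $\lambda=1+k/g$. For every $K\subset Q$ with $\kappa':=\kappa+|K|\ln g\le500k$, do the following.

1. Let $r'$ equal $1$ on $K$, $\lambda/q$ on $Q\setminus K$, and $r$ elsewhere. Apply Lemma 6 to $r'$. If it fails, **reject**. Otherwise let $S$ be its output.
2. Compute the weights (2) accurately enough to split $Q\setminus K$ into sets $E$ and $H$, with $\omega_i\le\lambda g^4/q$ on $E$ and $\omega_i\ge\lambda g^4/(2q)$ on $H$.
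3. For every admissible $h$, create a child of price $\kappa'$. Its vector equals $1$ on $K$, $g/q$ on $H\cup E_h$, $0$ on $E\setminus E_h$, and $r$ outside $Q$.

If no rejection occurs, **accept**.

**PROPOSITION 8.** *Every node has depth at most $k$, and every matrix returned in step 1 satisfies*

$$\Theta(S)\le120k+\kappa'/6. \tag{13}$$

*The running time is $2^{O(k)}$ times a polynomial in the input size.*

*Proof.* We show by induction along a path that the active entries of $r$ sum to at most $3k$. At a root their sum is less than $n/q_0<2k$.

Suppose that the bound holds up to a given node. At the start of a level there are at most $3kq$ indices with $r_i=1/q$. So the path, including its next step, has at most $3k/g+1$ steps at that level. By (12), its length is at most $k$, and

$$\sum_{\text{steps}}\ln g\le\sum_j\Big(\frac{3k}{g_j}+1\Big)\ln g_j\le2k. \tag{14}$$

Since $\ln g>138$ at every level, at most $1+\kappa'/138$ indices are frozen or belong to $K$. The factor $\lambda$ adds at most $k$ to the sum of the entries. Thus $\|r'\|_1\le4k+1+\kappa'/138$, and Lemma 6 gives (13).

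In particular $\Theta(S)\le210k$. By (2),

$$|H|\le\frac{420kq}{\lambda g^4}\le\frac q{g^2}.$$

Together with admissibility, this shows that one step increases the sum of the active entries by at most $2/g\le1$. After at most $k$ steps the sum is still at most $3k$, which closes the induction.

A leaf therefore has at most $5k$ frozen indices. Its active entries exceed $2^{-40000}$ and sum to at most $3k$. So its support has size $O(k)$, and it requires $2^{O(k)}$ determinants.

To count the nodes, give each choice $(K,h)$ the weight $e^{-1}g^{-202|K|-1212}$. Since $|Q|\le qg\le g^{202}$, the weights of all choices at a node sum to at most

$$e^{-1}(1+g^{-202})^{|Q|}\,(qg)^6g^{-1212}\le1.$$

Hence, for each root and each length, the products of the weights along the paths sum to at most $1$. By (14) and $\kappa'\le500k$, each product is at least $e^{-O(k)}$. Thus at most $nk\,e^{O(k)}$ choices are examined, each in polynomial time. $\square$

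**PROPOSITION 9.** *If the algorithm accepts, then $\rho_s(C)<1$.*

*Proof.* This is clear if $\|C\|<1$. It is also clear if there are no levels, since the roots are then leaves with full support. In the remaining case, suppose that no rejection occurs although $\rho_s(C)\ge1$.

Call a node $(r,\kappa)$ of depth $s$ *negative* if there is a real $y$ with

$$|y|\le r,\qquad p(y)\le-e^{\kappa-8k-s}.$$

A negative leaf would be rejected. So it suffices to prove that some root is negative, and that every negative node other than a leaf has a negative child.

There is $z$ with all $|z_i|\le1/q_0$ and $p(z)=0$. Let $t_0\in[0,1]$ be the least $t$ for which

$$\max_i|\partial_ip(tz)|\ge4p(tz).$$

On $[0,t_0)$ the function $p(tz)$ is positive, and its logarithmic derivative has modulus at most $4\|z\|_1\le8k$. Hence $p(t_0z)\ge e^{-8k}$. By Lemma 3, changing one coordinate of $t_0z$ by $\pm1/2$ gives a point where $p\le-e^{-8k}$. The corresponding root is negative.

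Now take a negative node of depth $s$ and level $(q,g)$. Consider the sets $K\subset Q$ with $\kappa'\le500k$ for which some real $y$ satisfies

$$|y_i|\le1\ \ (i\in K),\qquad|y_i|\le r_i\ \ (i\notin K),\qquad p(y)\le-e^{\kappa'-8k-s}.$$

The empty set is one of them. Choose one that is maximal under inclusion, together with its vector $y$.

The algorithm examines this $K$, and $|y|\le r'$. By (6) and (13),

$$\kappa'-9k\le\Theta(S)\le120k+\kappa'/6.$$

Consequently $\kappa'\le155k$ and $\Theta(S)\le150k$. Also $|p(y)|\ge e^{-9k}$, and (7) holds for $r'$.

Suppose that (8) fails for some $K'\subset E$, necessarily nonempty. By Lemma 3, we can change $y$ by $\pm1/2$ on $K'$ and obtain a value of $p$ at most $g^{|K'|}p(y)$. The changed entries have modulus at most $1$, and

$$\kappa'+|K'|\ln g\le475k.$$

Thus $K\cup K'$ contradicts the maximality of $K$.

So (8) holds, and Lemma 7 provides an admissible $h$ with $p(y^h)\le p(y)/2$. The vector $|y^h|$ is bounded by the vector of the child $(K,h)$. This child is therefore negative. $\square$

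We come to the main result.

**THEOREM 10.** *There is a deterministic test which, given rational $A,B$ with $A$ nonsingular and an integer $1\le k\le n$, has the following properties.*

1. *If it accepts, the AVE (1) has a unique solution for every $b\in\mathbb R^n$.*
2. *It accepts if $\|A^{-1}B\|<1$, and in particular if $\|A^{-1}\|\|B\|<1$.*
3. *It accepts if $\rho_s(A^{-1}B)<k/n$.*
4. *Its running time is $2^{O(k)}$ times a polynomial in the input size.*

*In particular, for each fixed $\varepsilon>0$, the margin $\max\{1,\varepsilon n/\log n\}$ is attained for $n\ge2$ in deterministic polynomial time.*

*Proof.* Replace $k$ by $\max\{k,\lceil\log_2n\rceil\}$, which costs only a polynomial factor, and run the algorithm. Claim 1 follows from Proposition 9 and Theorem 2. Claim 2 is the preliminary step, and claim 4 is Proposition 8. If $\rho_s(C)<k/n$, then $\rho_s(W)<1$. In that case Lemma 6 never fails and every leaf passes, which proves claim 3. For the last statement take $k=\min\{n,\lceil\varepsilon^{-1}\log n\rceil\}$. $\square$

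## 4. AN EXAMPLE AND THE OPTIMALITY OF THE MARGIN

Let $R$ be a matrix of order $m_0$, and let $\ell\ge1$. For $x=(x_{i,t})$ with $1\le i\le m_0$ and $1\le t\le\ell$, put $\sigma_i=\sum_tx_{i,t}$ and $w=R\sigma$. Define a matrix $R^{[\ell]}$ of order $m_0\ell$ by

$$(R^{[\ell]}x)_{i,t}=w_i+\sum_{s<t}x_{i,s}-\sum_{s>t}x_{i,s}.$$

**LEMMA 11.** *If $\rho_s(R)<1$, then $\rho_s(R^{[\ell]})\le1$. If $\rho_s(R)\ge1/\theta$ with $0<\theta<1$, then $\rho_s(R^{[\ell]})\ge2\ell/\ln\frac{1+\theta}{1-\theta}$.*

*Proof.* Fix $i$, and put $u_t=w_i+\sum_{s\le t}x_{i,s}-\sum_{s>t}x_{i,s}$ for $0\le t\le\ell$. Then

$$x_{i,t}=\frac{u_t-u_{t-1}}2,\qquad(R^{[\ell]}x)_{i,t}=\frac{u_t+u_{t-1}}2,\qquad u_0=w_i-\sigma_i,\qquad u_\ell=w_i+\sigma_i. \tag{15}$$

If $|R^{[\ell]}x|\ge a|x|$ with $a>1$, then $u_0,\dots,u_\ell$ are all positive, all negative or all zero. Hence $|\sigma|\le|R\sigma|$. When $\rho_s(R)<1$, this forces $\sigma=0$. Then $u_0=0$ for every $i$, and so $x=0$.

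Conversely, let $\sigma\ne0$ and $w=R\sigma$ satisfy $|\sigma|\le\theta|w|$. Write $w_i+\sigma_i=e^{a_i}(w_i-\sigma_i)$ with $|a_i|\le\ln\frac{1+\theta}{1-\theta}$. Put $u_t=e^{a_it/\ell}(w_i-\sigma_i)$ and define $x$ by (15). Its block sums are the $\sigma_i$, and

$$|x_{i,t}|=\tanh\Big(\frac{|a_i|}{2\ell}\Big)\,|(R^{[\ell]}x)_{i,t}|.$$

The claim follows from $\tanh s\le s$ for $s\ge0$. $\square$

**EXAMPLE 12.** Let $n\ge2$ and $T_{ij}=\operatorname{sign}(i-j)$, a matrix used by Rump [15]. It equals $R^{[n]}$ for $R=(0)$, so $\rho_s(T)\le1$. Taking $u_t=e^{\mathrm i\pi t/n}$ in (15) gives the eigenvalue $-\mathrm i\cot(\pi/2n)$.

Consequently, any condition that implies $\rho(C)<1$ has margin at least $\cot(\pi/2n)\sim2n/\pi$. This covers $\rho(|C|)<1$ and the contraction condition in any induced norm, with or without scaling. For

$$A=I,\qquad B=\frac{\lceil\log_2n\rceil}{2n}\,T,$$

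all these conditions fail by a factor at least of order $\log n$. The test of Theorem 10 with $k=\lceil\log_2n\rceil$ accepts.

The *Gap Exponential Time Hypothesis* (Gap-ETH) [5], [13] asserts that there are constants $0<\gamma<1/2$ and $c>0$ with the following property. No deterministic algorithm running in time $O(2^{cm})$ distinguishes satisfiable 3-CNF formulas with $m$ clauses from formulas in which every assignment violates at least $\gamma m$ clauses.

**PROPOSITION 13.** *Under Gap-ETH, no deterministic polynomial-time test has margin $o(n/\log n)$, and $2^{O(k)}$ in Theorem 10 cannot be replaced by $2^{o(k)}$.*

*Proof.* Given a formula, we define a matrix $R$ of order at most $6m$. It has an index $0$, an index $j$ for each variable, and two indices $\nu',\nu''$ for each clause $\nu$. Regard the literals of $\nu$ as linear forms $l_1,l_2,l_3$ of the form $\pm x_j$. Put

$$a_\nu=\frac{l_1+l_2}2+x_{\nu'},\qquad b_\nu=\frac{a_\nu+l_3}2+x_{\nu''}.$$

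Taking $\gamma$ rational, define

$$(Rx)_j=x_0,\quad(Rx)_{\nu'}=\frac{l_1-l_2}2,\quad(Rx)_{\nu''}=\frac{a_\nu-l_3}2,\quad(Rx)_0=\frac{\sum_\nu b_\nu}{(1-\gamma)m}.$$

Suppose that every assignment violates at least $\gamma m$ clauses, and that $|x|\le|Rx|$ with $x\ne0$. Since $x_0=0$ would imply $x=0$, we may take $x_0=1$. Then $|x_j|\le1$, and $b_\nu$ lies between the least and the greatest literal of $\nu$.

The convex function $\sum_\nu\max(l_1,l_2,l_3)$ is at most $(1-2\gamma)m$ at the vertices of the cube, hence on the whole cube. Replacing $x$ by $-x$ gives $\sum_\nu\min(l_1,l_2,l_3)\ge-(1-2\gamma)m$. Thus $|(Rx)_0|<1$, a contradiction. So $\rho_s(R)<1$.

Suppose instead that the formula is satisfiable, and put $\theta=1-\gamma/4$. Take $x_0=1$ and $x_j=\pm\theta$ according to a satisfying assignment. Then take successively $x_{\nu'}=\theta|(Rx)_{\nu'}|$ and $x_{\nu''}=\theta|(Rx)_{\nu''}|$. We obtain

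$$a_\nu\ge\max(l_1,l_2)-\gamma/4,\qquad b_\nu\ge\max(a_\nu,l_3)-\gamma/4\ge1-3\gamma/4.$$

Hence $\theta(Rx)_0\ge1$, so $|x|\le\theta|Rx|$ and $\rho_s(R)\ge1/\theta$.

Let $k=\lceil12m\ln(8/\gamma)\rceil$ and $n\ge k$, and put $\ell=\lfloor n/(6m)\rfloor\ge n/(12m)$. Take $A=I$, and let $B$ be $\frac k{2n}R^{[\ell]}$ padded with zeros to order $n$. Lemma 11 gives $\rho_s(B)<k/n$ in the first case and $\rho_s(B)\ge1$ in the second. Any test with margin $n/k$ therefore distinguishes the two cases.

Taking $n=k$ proves the second claim. For the first, take $n=\lceil2^{\varepsilon m}\rceil$ with fixed $\varepsilon>0$. For large $m$, a margin $o(n/\log n)$ is at most $n/k$. A polynomial-time test with this margin distinguishes the two cases in time $2^{O(\varepsilon m)}$, which contradicts Gap-ETH for small $\varepsilon$. $\square$

## 5. CONCLUDING REMARKS

For rational data, we have weakened the hypothesis of [1, Theorem 8] to a sufficient condition that can be checked in deterministic polynomial time and is necessary up to a factor $n/\log n$ in $B$. This part is unconditional. The optimality of the factor depends on Gap-ETH.

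The constants make the test unsuitable for computation, so we report no numerical experiments. It remains to find a practical version, and to derive Proposition 13 from the ordinary Exponential Time Hypothesis.
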